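# The Sharp Cost of Inexact Evaluations in Log-Concave Sampling and Private Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In private bilevel optimization, the exponential mechanism must sample from a log-concave density $e^{-f}$ on a convex body in $\mathbb R^d$, while $f$ can be evaluated only up to an error $\zeta$. Lowy and Liu gave a sampler with infinity-distance error arbitrarily close to $2\zeta$ and with a factor $e^{12\zeta}$ in its running time. We determine how far this can be improved. For Lipschitz constants that are a sufficiently large polynomial in $d$, and $\ln d\ll\zeta\ll d$, the query complexity is $e^{(2+o(1))\zeta}$. The lower bound holds on every convex body, even if one asks only for total variation distance $1/2$.

We also find the exact trade-off for smaller budgets. With $e^{2\zeta/T}$ queries and $T>1$, the best achievable KL divergence is asymptotically $d(T-1-\ln T)$, and sampling at temperature $T$ attains it. The same construction gives the leading constant for approximately convex minimization, where the noise threshold was known up to polylogarithmic factors. Finally, the error $2\zeta$ cannot be reduced, and the inner-solver accuracy that Lowy and Liu require is necessary for private algorithms that use only function values.

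## 1 Introduction

Many private optimization algorithms are samplers. The exponential mechanism [MT07] draws from a Gibbs distribution, and it stays private under approximate sampling when the approximation is multiplicative [BST14]. In bilevel problems such as hyperparameter tuning, each evaluation of the objective calls an inner solver and inherits its error. This leads to the following problem, for a convex function $f$ on a convex body $C\subset\mathbb R^d$:

$$
\text{given queries to }\tilde f\text{ with }\sup_C|\tilde f-f|\le\zeta,\quad\text{sample from }\pi\propto e^{-f}.\tag{Inexact Sampling}
$$

Its study goes back to Applegate and Kannan [AK91]. Belloni et al. [BLNR15, Theorem 4] bounded the total variation mixing time of hit-and-run for $e^{-\tilde f}$, with an overhead of $e^{12\zeta}$. Lowy and Liu [LL25, Theorem 3.9] obtained the multiplicative guarantee that privacy needs. For $L$-Lipschitz $f$ and $\zeta=O(1)$, their output law $\mu$ satisfies

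$$
\mathrm{Dist}_\infty(\mu,\pi)\le2\zeta+\xi\quad\text{in time}\quad O\big(e^{12\zeta}d^3\,\mathrm{poly}(L,\|C\|_2,1/\xi)\big).\tag{1}
$$

The closest lower bounds concern minimization. Singer and Vondrák [SV15] showed that small evaluation errors can make it intractable. Li and Risteski [LR16] studied 1-Lipschitz functions on domains of unit diameter. They showed that the largest noise allowing error $\alpha$ with polynomially many queries is $\max\{\alpha^2/\sqrt d,\alpha/d\}$, up to polylogarithmic factors. A sampler is also an approximate minimizer, so their result rules out efficient sampling once $\zeta$ exceeds a polylogarithmic threshold. It does not determine the dependence on $\zeta$. Lower bounds for stochastic gradients [CCDR26] and inexact scores [GTYZ26] concern different oracles.

> **Question 1.** What is the optimal dependence on $\zeta$ in (1)?

**Contribution 1.** The optimal exponent is $2$. We give a sampler that uses $e^{2\zeta}$ times polynomially many queries, with logarithmic dependence on $1/\xi$ (Theorem 3.2). Conversely, for $1\le\zeta\le d/72$ and a Lipschitz constant polynomial in $d$, every algorithm needs

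$$
\frac1{42\sqrt\zeta}\exp\Big(2\zeta-9\sqrt{\zeta^3/d}\Big)-1
$$

queries (Corollary 3.6). The hypothesis $\zeta=O(1)$ in [LL25] can therefore be relaxed to $\zeta=O(\ln d)$ at polynomial cost, and no further.

With fewer queries, a natural fallback is to sample from $e^{-\tilde f/T}$ for some $T>1$. This reduces the noise but distorts the target.

> **Question 2.** Can any algorithm beat tempering when fewer than $e^{2\zeta}$ queries are available?

**Contribution 2.** No algorithm can, even in the leading constant (Theorem 3.7). Let $Q$ be the budget, with $\ln d\ll\ln Q\ll d$, and suppose that $T=2\zeta/\ln Q$ stays above and away from $1$. The optimal KL divergence and the optimal minimization error are, respectively,

$$
(1+o(1))\,d\,(T-1-\ln T)\qquad\text{and}\qquad(1+o(1))\,\frac{2\zeta d}{\ln Q}.
$$

**Contribution 3.** Section 4 gives two limits that hold with unlimited queries. The constant in the error $2\zeta$ of (1) is optimal. Also, treating an inner solver of tolerance $\tau$ as a black box forces excess risk $\Omega(\min\{1,d\tau/\varepsilon\})$, even under approximate differential privacy.

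### 1.1 Technical overview

**Techniques for the lower bounds.** For the task of sampling from $e^{-\tilde f}$, a lower bound of order $e^{2\zeta}$ is easy: raise the density on a hidden set of mass $e^{-2\zeta}$. This says nothing about (Inexact Sampling), where the algorithm may ignore the corrupted set. We must instead hide almost all the mass of an exactly log-concave distribution.

As in [SV15, LR16], our oracle agrees with a fixed function outside a hidden region. Those works hide a direction by concentration of measure. We hide the apex of a cone over the simplex $S=\{x\ge0:\sum_jx_j\le d\}$. A query learns something only if it dominates, coordinate by coordinate, a secret vector $w\ge0$ with $\|w\|_1=k$. For $k\ll d$, a uniformly random query does so with probability $e^{-(1+o(1))k}$.

The main step is to choose $w$ so that no query does substantially better. Entries of equal height do not suffice. If $w$ has $k/t$ entries of height $t\ge1$, then a query of height $t$ on a $1/t$ fraction of the coordinates succeeds with probability about $t^{-k/t}\ge e^{-k/e}$. We take the heights to be the expected order statistics of $k$ exponential variables. Every query then succeeds with probability at most $k!/k^k$.

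**Techniques for the upper bounds.** We compare Dirichlet forms by the perturbation argument of Holley and Stroock [HS87], which loses exactly $e^{2\zeta}$. Our Metropolis chain contracts toward the center of $C$ and adds noise, so it moves even from corners. Mangoubi and Vishnoi [MV22] used a related combination of dilation and noise to obtain infinity-distance guarantees with exact evaluations. The analysis of tempering uses the partition-function inequality behind [FMW16] and recovers the annealing bound of [KV06].

## 2 Preliminaries

**Notation and assumptions.** Norms are Euclidean unless marked, and $B(0,r)$ is the closed ball of radius $r$. We write

$$
\mathrm{Dist}_\infty(\mu,\nu)=\operatorname{ess\,sup}\Big|\ln\frac{d\mu}{d\nu}\Big|,\qquad\psi(t)=t-1-\ln t,\qquad S=\Big\{x\in\mathbb R^d_{\ge0}:\sum_jx_j\le d\Big\}.
$$

The distance is infinite unless $\mu$ and $\nu$ have the same null sets.

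**Assumption 2.1.**

1. $C$ is a convex body with $B(0,r)\subseteq C\subseteq B(0,R)$.
2. $f:C\to\mathbb R$ is convex and $L$-Lipschitz.
3. $\tilde f:C\to\mathbb R$ is a fixed Borel function with $|\tilde f-f|\le\zeta$.

We call $(f,\tilde f)$ an *instance*. A *$Q$-query algorithm* knows $C$, $L$ and $\zeta$. It evaluates $\tilde f$ at no more than $Q$ adaptively chosen points and returns a point of $C$. It may use randomness and unlimited computation. Its output law is $\mu$, and the target is $\pi\propto e^{-f}$ on $C$. Define

$$
\mathrm{KL}^*(Q)=\inf\sup\mathrm{KL}(\mu\|\pi),\qquad\mathrm{Opt}^*(Q)=\inf\sup\big(\mathbb E_\mu f-\min_Cf\big),
$$

where the infima run over $Q$-query algorithms and the suprema over instances.

We use two published facts.

- **Prékopa's theorem** [Pre73]. Marginals of log-concave functions are log-concave.
- **Weighted Payne–Weinberger inequality** [FNT12]. If $\pi$ has a positive log-concave density on a convex body $C$, then every $C^1$ function $h$ satisfies $\mathrm{Var}_\pi h\le\frac14\mathrm{diam}(C)^2\,\mathbb E_\pi\|\nabla h\|^2$. The constant $\frac14$ is weaker than the optimal one.

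**Differential privacy.** Two laws $\nu,\nu'$ are *$(\varepsilon,\delta)$-close* if $\nu(E)\le e^\varepsilon\nu'(E)+\delta$ for every event $E$, and the same holds with the laws exchanged. An algorithm is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on data sets that differ in at most one record [DR14].

## 3 Sampling with inexact evaluations

**Theorem 3.1 (Informal).** Let $R/r$ be polynomial in $d$, let $Lr$ be a sufficiently large polynomial in $d$, and let $\ln d\ll\zeta\ll d$. Then $e^{(2+o(1))\zeta}$ queries are necessary and sufficient for $\mathrm{Dist}_\infty(\mu,\pi)\le2\zeta+1$. For smaller budgets, tempering is asymptotically optimal.

### 3.1 Algorithms and upper bounds

Put $\theta=1/(2d+4LR)$, $a=(1-\theta)^d$ and $\omega=e^{-\tilde f}$. Let $\phi$ be the density of the random vector $u=(r/\sqrt d)(b_1,\dots,b_d)$, where the $b_j$ are independent with density $\frac{15}{16}(1-b^2)^2$ on $[-1,1]$. Since $\|u\|\le r$, we have $u\in C$.

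**Algorithm 1 (Contract-and-expand walk).** Draw $x\sim\phi$. Repeat the following step $N$ times, with a fresh $u\sim\phi$ each time, and return $x$.

1. With probability $\frac14$, propose $y=(1-\theta)x+\theta u$. Move to $y$ with probability $\min\{1,a\,\omega(y)/\omega(x)\}$.
2. With probability $\frac14$, propose $y=(x-\theta u)/(1-\theta)$. If $y\in C$, move to $y$ with probability $\min\{1,\omega(y)/(a\,\omega(x))\}$.
3. With probability $\frac12$, stay at $x$.

Each step uses at most one evaluation, one membership test and $O(d)$ real operations.

**Theorem 3.2.** Grant Assumption 2.1 and let $\xi\in(0,1]$. Algorithm 1 achieves $\mathrm{Dist}_\infty(\mu,\pi)\le2\zeta+\xi$ with

$$
N=O\Big(e^{2\zeta}\,d\,\tfrac{R^2}{r^2}(d+LR)^2\Big[\zeta+LR+d\ln\tfrac{2R(d+LR)}{r}+\ln\tfrac1\xi\Big]\Big).
$$

**Theorem 3.3 (Tempering).** Grant Assumption 2.1. Let $T\ge1$ and suppose that $\rho:=2\zeta/T+1\le d/4$. Run Algorithm 1 on $\tilde f/T$ with $\xi=1$. It makes $e^{2\zeta/T}\,\mathrm{poly}(d,LR,R/r)$ queries, and

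$$
\mathrm{KL}(\mu\|\pi)\le d\,\psi(T)+2(T-1)\sqrt{\rho d}+\rho,\qquad\mathbb E_\mu f-\min_Cf\le T\big(d+2\sqrt{\rho d}\big).
$$

Both proofs are in Appendix A.

### 3.2 Query lower bounds

For an integer $k\ge1$, set

$$
t_i=\frac1k+\frac1{k-1}+\dots+\frac1{k-i+1}\quad(1\le i\le k),\qquad w=\sum_{i=1}^kt_i\,e_{J_i},\tag{2}
$$

where $J_1,\dots,J_k$ are independent and uniform on $\{1,\dots,d\}$, and $e_j$ is the $j$th basis vector. Each fraction $1/m$ occurs in exactly $m$ of the $t_i$, so $\|w\|_1=k$. Every nonzero entry of $w$ is at least $1/k$.

**Lemma 3.4 (Hiding a vector in the simplex).** For every $x\in S$,

$$
\Pr[x_j\ge w_j\text{ for all }j]\le p_k:=\frac{k!}{k^k}\le e\sqrt k\,e^{-k}.
$$

The lemma gives the following theorem, from which all our query lower bounds follow.

**Theorem 3.5 (Main lower bound).** Let $C\supseteq B(0,r)$ be any convex body. Let $k\le d$ be a positive integer with $T:=2\zeta/k\ge1$, and let $L\ge4d^{7/2}T^2/r$. For every $Q$-query algorithm there are an instance and a Borel set $H\subseteq C$ such that:

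1. $\mu(H)\ge1-(Q+1)p_k$;
2. $\pi(H)\le\exp\big(2\zeta+2-d\,\psi(T)\big)$;
3. $f(x)-\min_Cf\ge(d-k)T-1$ for all $x\in H$.

**Corollary 3.6 (The exponent 2 is necessary).** Let $1\le\zeta\le d/72$ and $L\ge64d^{7/2}/r$. Suppose that on every instance a $Q$-query algorithm achieves either $\mathrm{TV}(\mu,\pi)\le\frac12$ or $\mathrm{Dist}_\infty(\mu,\pi)\le4\zeta$. Then

$$
Q+1\ge\frac1{42\sqrt\zeta}\exp\Big(2\zeta-9\sqrt{\zeta^3/d}\Big).
$$

In particular, $\Omega(e^{2\zeta}/\sqrt\zeta)$ queries are needed when $\zeta$ is large and at most $d^{1/3}$.

**Theorem 3.7 (Exact trade-off).** Fix $c>0$ and let $d\to\infty$. Suppose that $\ln Q/\ln d\to\infty$, that $\ln Q/d\to0$, and that

$$
T:=\frac{2\zeta}{\ln Q}\ge1+c,\qquad\frac{4d^{7/2}T^2}{r}\le L\le\frac{d^{O(1)}}{R}.
$$

Then

$$
\mathrm{KL}^*(Q)=(1+o(1))\,d\,\psi(T),\qquad\mathrm{Opt}^*(Q)=(1+o(1))\,dT.
$$

The proofs are in Appendix B.

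**Remark 3.8 (Approximately convex minimization).** Minimization is homogeneous under a common scaling of $f,\tilde f,L$ and $\zeta$, so the restriction $T\ge1+c$ plays no role for $\mathrm{Opt}^*$. For sufficiently large Lipschitz constants, the largest noise that allows error $\alpha$ with $Q$ queries is therefore $(1+o(1))\,\alpha\ln Q/(2d)$. This sharpens the $\alpha/d$ branch of [LR16] to its leading constant and identifies its dependence on the budget.

**Remark 3.9 (The hard instances).** The hard $\tilde f$ is itself $L$-Lipschitz, and it is the minimum of two convex functions. The size of $L$ comes from a wall that embeds the simplex in an arbitrary body. When $C=S$, the wall can be omitted and $L=2\zeta k$ suffices.

## 4 Accuracy limits and private bilevel optimization

The results of this section hold for any number of queries. Their proofs are in Appendix C. The first shows that the error in (1) cannot be improved.

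**Theorem 4.1.** Let $C=S$, $\zeta\le d/4$ and $L\ge2\zeta/d$. Every algorithm has an instance on which $\mathrm{Dist}_\infty(\mu,\pi)\ge2\zeta-3\zeta/d$.

One might still hope that a different private algorithm could use a cruder inner solver. For a data set $Z=(z_1,\dots,z_n)$, bilevel empirical risk minimization asks for a minimizer over $\mathcal X\subset\mathbb R^d$ of

$$
\widehat\Phi_Z(x)=\frac1n\sum_iF(x,\hat y_Z(x),z_i),\qquad\hat y_Z(x)=\arg\min_y\sum_iG(x,y,z_i).
$$

A *$\tau$-oracle* for $Z$ is a function $x\mapsto\frac1n\sum_iF(x,\tilde y(x),z_i)$, where $\|\tilde y(x)-\hat y_Z(x)\|\le\tau$ for all $x$.

Consider an algorithm that sees the data only through such an oracle. We call it *black-box $(\varepsilon,\delta)$-DP* if its output laws are $(\varepsilon,\delta)$-close for any two $\tau$-oracles of data sets that differ in at most one record. The implementation of the exponential mechanism in [LL25] has this form, because its privacy proof uses only the solver's tolerance.

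**Theorem 4.2.** Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/6$. There is a bilevel problem with linear $\widehat\Phi_Z$, a scalar lower-level variable, and constant diameter, Lipschitz, smoothness and strong convexity parameters, for which the following holds. Every black-box $(\varepsilon,\delta)$-DP algorithm has, on some data set and $\tau$-oracle,

$$
\mathbb E\,\widehat\Phi_Z(\hat x)-\min_{\mathcal X}\widehat\Phi_Z\ge\frac1{22}\min\Big\{1,\frac{d\tau}\varepsilon\Big\}.
$$

**Remark 4.3.** To reach excess risk $\alpha$, the exponential mechanism samples with $f=\beta\widehat\Phi_Z$ and $\beta\asymp d/\alpha$. The evaluation error is then $\zeta\asymp\beta\tau$. Theorem 4.2 forces $\tau\lesssim\alpha\varepsilon/d$, which is the choice $\zeta\lesssim\varepsilon$ made in [LL25]. That choice cannot be relaxed, even by allowing $\delta>0$.

## 5 Conclusion and discussion

We determined the optimal exponent and the optimal accuracy for log-concave sampling with adversarial evaluation errors. Below the query threshold, no algorithm improves on tempering to leading order. Three questions remain.

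1. Our query lower bounds use a Lipschitz constant polynomial in $d$. For minimization on round domains, [LR16] shows that smaller constants permit more noise. What is the corresponding trade-off for sampling?
2. What is the trade-off for smooth, strongly convex $f$ with bounded condition number?
3. Bilevel solvers can often supply approximate hypergradients. Can a certified approximate subgradient remove the factor $e^{2\zeta}$ while preserving an infinity-distance guarantee?

## References

- [AK91] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.
- [BLNR15] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. COLT, 2015. arXiv:1501.07242.
- [BST14] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
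- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- [DR14] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- [FMW16] M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
- [FNT12] V. Ferone, C. Nitsch, and C. Trombetti. A remark on optimal weighted Poincaré inequalities for convex domains. *Rend. Lincei Mat. Appl.*, 2012.
- [GTYZ26] A. Gu, K. Tian, H. Yang, and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.
- [HS87] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
- [KV06] A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.
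- [LL25] A. Lowy and D. Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. NeurIPS, 2025. arXiv:2506.12994.
- [LR16] Y. Li and A. Risteski. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- [MV22] O. Mangoubi and N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. NeurIPS, 2022.
- [Pre73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- [SV15] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

# Appendix

## A Proofs for Section 3.1

### A.1 Proof of Theorem 3.2

Rescale space so that $r=1$. This preserves $LR$ and $R/r$. Let $Z_f=\int_Ce^{-f}$, $Z_\omega=\int_C\omega$ and $\tilde\pi=\omega/Z_\omega$. Both $\omega/e^{-f}$ and $Z_\omega/Z_f$ lie in $[e^{-\zeta},e^\zeta]$, so $\mathrm{Dist}_\infty(\tilde\pi,\pi)\le2\zeta$. It remains to show that $\mathrm{Dist}_\infty(\mu,\tilde\pi)\le\xi$.

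**Reversibility.** From $x$, the contracting proposal has density

$$
q(x,y)=\theta^{-d}\phi\Big(\frac{y-(1-\theta)x}\theta\Big),
$$

which is supported in $C$ by convexity. The expanding proposal has density $a\,q(y,x)$. Accepted moves thus have a density $K$ given, for $x,y\in C$, by

$$
\omega(x)K(x,y)=\tfrac14q(x,y)\min\{\omega(x),a\omega(y)\}+\tfrac14q(y,x)\min\{a\omega(x),\omega(y)\}.
$$

The right side is symmetric in $x$ and $y$. Hence the Markov operator $P$ is reversible with respect to $\tilde\pi$. It is positive semidefinite because the chain is lazy.

A contracting proposal has $\|y-x\|\le2\theta R$. Therefore

$$
a\,e^{-f(y)}\ge\big(1-\theta(d+2LR)\big)e^{-f(x)}=\tfrac12e^{-f(x)},
$$

and so

$$
\min\{\omega(x),a\omega(y)\}\ge\tfrac12e^{-\zeta}e^{-f(x)}.\tag{3}
$$

In particular, the chain moves from every point with probability at least $e^{-2\zeta}/8$.

**Spectral gap.** For a bounded Borel function $h$ on $C$, extended by zero outside $C$, define

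$$
\bar h(x)=\int q(x,y)h(y)\,dy,\qquad D(h)=\mathbb E_{x\sim\pi}\int q(x,y)\big(h(y)-h(x)\big)^2dy.
$$

Since $\phi$ is $C^1$ with compact support, $\bar h$ is $C^1$. For $x\in C$, with $u\sim\phi$ and $y=(1-\theta)x+\theta u$, differentiation gives

$$
\nabla\bar h(x)=-\frac{1-\theta}\theta\,\mathbb E\big[(h(y)-h(x))\,\nabla\ln\phi(u)\big].
$$

Here we used $\mathbb E\,\nabla\ln\phi(u)=0$ to subtract $h(x)$. The coordinates of $\nabla\ln\phi(u)$ are independent and centered, and each has variance $d\cdot\frac{15}{16}\int_{-1}^116b^2\,db=10d$. Cauchy–Schwarz in each unit direction gives $\mathbb E_\pi\|\nabla\bar h\|^2\le10d\,\theta^{-2}D(h)$.

By Jensen's inequality, $\mathbb E_\pi(h-\bar h)^2\le D(h)$. The Payne–Weinberger inequality now yields

$$
\mathrm{Var}_\pi h\le2\,\mathrm{Var}_\pi\bar h+2\,\mathbb E_\pi(h-\bar h)^2\le22\,dR^2\theta^{-2}D(h).
$$

The formula for $K$, the bound (3) and the bound $\omega\le e^\zeta e^{-f}$ give

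$$
\langle h,(I-P)h\rangle_{\tilde\pi}\ge\frac{e^{-\zeta}Z_f}{8Z_\omega}D(h),\qquad\mathrm{Var}_{\tilde\pi}h\le\mathbb E_{\tilde\pi}(h-\mathbb E_\pi h)^2\le\frac{e^\zeta Z_f}{Z_\omega}\mathrm{Var}_\pi h.
$$

Consequently the spectral gap of $P$ is at least

$$
\gamma:=\frac{e^{-2\zeta}\theta^2}{176\,dR^2}.
$$

**Uniform convergence.** Let $\Gamma=(2R\sqrt d/\theta)^de^{2\zeta+2LR}$. We have $\phi\le d^{d/2}$, $K\le\theta^{-d}d^{d/2}$ and $\tilde\pi\ge(2R)^{-d}e^{-2\zeta-2LR}$. Hence $\phi\le\Gamma\tilde\pi$ and $K(x,y)\le\Gamma\tilde\pi(y)$.

Write $1+h_t$ for the density of the $t$th iterate with respect to $\tilde\pi$. By reversibility, $h_{t+1}=Ph_t$. Also $\|h_0\|_\infty\le\Gamma$, and $h_0$ has mean zero under $\tilde\pi$, so $\|h_t\|_{L^2(\tilde\pi)}\le\Gamma(1-\gamma)^t$.

The holding probability is everywhere at most $1-\gamma$. Separating it from the accepted moves gives

$$
\|h_{t+1}\|_\infty\le(1-\gamma)\|h_t\|_\infty+\Gamma\|h_t\|_{L^2(\tilde\pi)}.
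$$

By induction,

$$
\|h_t\|_\infty\le(t+1)\Gamma^2(1-\gamma)^{t-1}\le\frac{4\Gamma^2}\gamma e^{-\gamma t/2}.
$$

For $N=\big\lceil\frac2\gamma\ln\frac{8\Gamma^2}{\gamma\xi}\big\rceil$ we obtain $\|h_N\|_\infty\le\xi/2$, and thus $|\ln(1+h_N)|\le\xi$. This $N$ has the stated order. ∎

### A.2 Proof of Theorem 3.3

Let $\pi_T\propto e^{-f/T}$. Theorem 3.2, applied to $(f/T,\tilde f/T)$, gives the query bound and $\mu\le e^\rho\pi_T$.

Let $A(\beta)=\ln\int_Ce^{-\beta f}$. The function $(x,\beta)\mapsto e^{-\beta f(x/\beta)}\mathbf 1\{x/\beta\in C\}$ is log-concave for $\beta>0$, and its integral in $x$ is $\beta^de^{A(\beta)}$. By Prékopa's theorem, $A(\beta)+d\ln\beta$ is concave.

Fix $\beta=1/T$ and put $m=\mathbb E_{\pi_T}f=-A'(\beta)$. The tangent inequality at $\beta$ reads

$$
A(\beta')-A(\beta)+m(\beta'-\beta)\le d\,\psi(\beta'/\beta)\qquad(\beta'>0).\tag{4}
$$

Dividing by $\beta'$ and letting $\beta'\to\infty$ gives $m-\min_Cf\le dT$.

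Next take $\beta'=(1-\lambda)\beta$ with $\lambda=\sqrt{\rho/d}\le\frac12$. Then (4) gives

$$
\ln\mathbb E_{\pi_T}e^{\lambda(f-m)/T}\le d\,\psi(1-\lambda)\le d\lambda^2=\rho.
$$

Jensen's inequality and $\mu\le e^\rho\pi_T$ imply $\lambda(\mathbb E_\mu f-m)/T\le2\rho$, that is,

$$
\mathbb E_\mu f\le m+2T\sqrt{\rho d}.
$$

This proves the bound on the minimization error. Finally,

$$
\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu\|\pi_T)+(1-\beta)\,\mathbb E_\mu f+A(1)-A(\beta).
$$

The first term is at most $\rho$. Inserting the bound on $\mathbb E_\mu f$ and applying (4) with $\beta'=1$ completes the proof. ∎

## B Proofs for Section 3.2

### B.1 Proof of Lemma 3.4

Let $m_i$ be the fraction of coordinates $j$ with $x_j\ge t_i$. If $x$ dominates $w$, then $x_{J_i}\ge t_i$ for every $i$. These $k$ events are independent, so the probability in question is at most $\prod_im_i$.

Put $t_0=0$. Since $t_i-t_{i-1}=1/(k-i+1)$,

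$$
\sum_{i=1}^k\frac{m_i}{k-i+1}=\frac1d\sum_{j=1}^d\sum_{i=1}^k(t_i-t_{i-1})\mathbf 1\{x_j\ge t_i\}\le\frac1d\sum_{j=1}^dx_j\le1.
$$

The AM–GM inequality gives $\frac1{k!}\prod_im_i\le k^{-k}$. The bound on $p_k$ is Stirling's inequality. ∎

### B.2 Proof of Theorem 3.5

Dilate $C$ by $d/r$, so that $S\subseteq B(0,d)\subseteq C$. Undoing the dilation multiplies Lipschitz constants by $d/r$. It therefore suffices to construct instances that are $4d^{5/2}T^2$-Lipschitz.

**The instances.** Let $M=4d^2T^2$, and let $w$ be as in (2). Define

$$
s_w(x)=\min_{j:\,w_j>0}\frac{x_j}{w_j},\qquad W(x)=M\max\Big\{-x_1,\dots,-x_d,\ \sum_jx_j-d\Big\},
$$

$$
f_0=\max\{0,W\},\qquad f_w=\max\{-2\zeta s_w,\ W\},\qquad\tilde f_w=\min\{f_0-\zeta,\ f_w+\zeta\}.
$$

The function $s_w$ is concave and $k$-Lipschitz, and $2\zeta k=Tk^2\le M$. So $f_w$ is convex and $M\sqrt d$-Lipschitz, as required.

Outside $S$ we have $W>0$ and

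$$
-2\zeta s_w(x)\le2\zeta k\max\{0,-x_1,\dots,-x_d\}\le W(x).
$$

Thus $f_w=f_0$ outside $S$. Inside $S$ we have $f_0=0$ and $-2\zeta s_w\le f_w\le0$. In both cases $f_w\le f_0$, which implies $|\tilde f_w-f_w|\le\zeta$. Hence $(f_w,\tilde f_w)$ is an instance.

Let $H_w=C\setminus\{x\in S:s_w(x)>1\}$. The preceding bounds show that

$$
f_w\ge f_0-2\zeta\quad\text{and}\quad\tilde f_w=f_0-\zeta\qquad\text{on }H_w.\tag{5}
$$

**The output stays in $H_w$.** Run the algorithm against the oracle $f_0-\zeta$. Its queries and its output form at most $Q+1$ points, which are independent of $w$. A point outside $H_w$ lies in $S$ and dominates $w$. By Lemma 3.4 and a union bound, all these points lie in $H_w$ with probability at least $1-(Q+1)p_k$.

On that event, (5) and induction on the queries show that the run against $\tilde f_w$, with the same random coins, is identical. By averaging, some fixed $w$ satisfies claim 1 with $H=H_w$.

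**The target has little mass in $H_w$.** Let $v=\mathrm{vol}(S)=d^d/d!$. For $\lambda\ge0$, the set $\{x\in\mathbb R^d:f_0(x)\le\lambda\}$ is a translate of $\big(1+\frac{(d+1)\lambda}{dM}\big)S$. Its volume is at most $v\,e^{(d+1)\lambda/M}\le v\,e^{\lambda/2}$. By (5),

$$
\int_{H_w}e^{-f_w}\le e^{2\zeta}\int_0^\infty e^{-\lambda}\,\mathrm{vol}\{f_0\le\lambda\}\,d\lambda\le2v\,e^{2\zeta}.\tag{6}
$$

To bound the total mass from below, define $T'$ by $1/T'=1/T+(d+1)/M$. Then

$$
0\le T-T'=\frac{TT'(d+1)}M\le\frac1d.
$$

For $0\le\lambda\le dT'$, we have $f_w\le-\lambda$ on the set

$$
\Big\{x:\ x_j\ge\frac{\lambda w_j}{2\zeta}+\frac\lambda M\text{ for all }j,\quad\sum_jx_j\le d-\frac\lambda M\Big\}\subseteq S.\tag{7}
$$

Because $\|w\|_1=k$, this set is a translate of $\big(1-\frac\lambda{dT'}\big)S$. Choose $\lambda=dT'(1-1/T)\ge d(T-1)-1$. The set (7) then has volume $vT^{-d}$, so

$$
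\int_Ce^{-f_w}\ge v\,T^{-d}e^{d(T-1)-1}=v\,e^{d\psi(T)-1}.
$$

Dividing (6) by this bound proves claim 2.

**Points of $H_w$ are far from optimal.** At $\lambda=dT'$, the set (7) is a single point. Hence $\min_Cf_w\le-dT'\le1-dT$. On $H_w$, (5) gives $f_w\ge-2\zeta=-kT$. This proves claim 3. ∎

### B.3 Proof of Corollary 3.6

Let $\eta=\sqrt{18\zeta/d}\le\frac12$ and $k=\lfloor2\zeta(1-\eta)\rfloor$. Then $1\le\lfloor\zeta\rfloor\le k\le d$. Moreover $T=2\zeta/k\in[1,4]$ and $1-1/T\ge\eta$, so Theorem 3.5 applies.

Comparing derivatives shows that $\psi(T)\ge\frac12(1-1/T)^2$ for $T\ge1$. Therefore $d\psi(T)\ge9\zeta$, and $\pi(H)\le e^{2-7\zeta}\le e^{-5\zeta}$.

Suppose that $(Q+1)p_k\le\frac14$. Then $\mu(H)\ge\frac34$. This gives both $\mathrm{TV}(\mu,\pi)>\frac12$ and $\mathrm{Dist}_\infty(\mu,\pi)\ge5\zeta-\ln\frac43>4\zeta$, contrary to the hypothesis. Hence

$$
Q+1>\frac1{4p_k}\ge\frac{e^{2\zeta-2\zeta\eta-1}}{4e\sqrt{2\zeta}}.
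$$

The claim follows from $2\zeta\eta\le9\sqrt{\zeta^3/d}$ and $4\sqrt2\,e^2<42$. ∎

### B.4 Proof of Theorem 3.7

Write $\ell=\ln Q$. On $[1+c/2,\infty)$, both $t/\psi(t)$ and $t\psi'(t)/\psi(t)$ are bounded. Thus $T=O(\psi(T))$ and $\psi((1+o(1))T)=(1+o(1))\psi(T)$.

**Lower bounds.** Take $k=\lceil\ell+2\ln d\rceil=o(d)$ and $T_-=2\zeta/k=(1-o(1))T$. For large $d$ we have $1\le T_-\le T$, so Theorem 3.5 applies. It gives $\mu(H)\ge1-2e\,d^{-3/2}=1-o(1)$.

Claim 3 of that theorem yields $\mathrm{Opt}^*(Q)\ge(1-o(1))\,dT$. For the divergence, the data processing inequality and claim 2 give

$$
\mathrm{KL}(\mu\|\pi)\ge\mu(H)\ln\frac1{\pi(H)}-\ln2\ge(1-o(1))\big(d\psi(T_-)-2\zeta-2\big)-\ln2.
$$

Since $2\zeta=T\ell=o(d\psi(T))$, the right side is $(1-o(1))\,d\psi(T)$.

**Upper bounds.** The hypotheses imply that $LR$ and $R/r$ are polynomially bounded in $d$. So the polynomial factor in Theorem 3.3 is at most $d^{c_0}$ for some constant $c_0$.

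Apply that theorem at temperature $T_+=2\zeta/(\ell-c_0\ln d)=(1+o(1))T$. It uses at most $Q$ queries, and $\rho\le\ell+1=o(d)$. Its two bounds become $(1+o(1))\,d\psi(T)$ and $(1+o(1))\,dT$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $b=x_1/d\in[0,1]$ and $f_\pm=\pm\zeta(1-2b)$. Both functions are linear and $2\zeta/d$-Lipschitz, and both form instances with $\tilde f\equiv0$. The algorithm therefore has the same output law on both. Their targets are $\pi_\pm\propto e^{\pm2\zeta b}$.

Under the uniform law on $S$, we have $\Pr[b>s]=(1-s)^d\le e^{-ds}$. Hence

$$
\mathbb E\,e^{2\zeta b}\le\frac1{1-2\zeta/d}\le e^{4\zeta/d},\qquad\mathbb E\,e^{-2\zeta b}\ge e^{-2\zeta\,\mathbb Eb}\ge e^{-2\zeta/d}.
$$

It follows that $\ln(\pi_+/\pi_-)\ge4\zeta b-6\zeta/d$. Letting $b\to1$ gives $\mathrm{Dist}_\infty(\pi_+,\pi_-)\ge4\zeta-6\zeta/d$. By the triangle inequality, $\mu$ is at least half this distance from one of the two targets. ∎

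### C.2 Proof of Theorem 4.2

We use Assouad's method with group privacy. Let the domain $\mathcal X$ and the record space both be the cube $[-d^{-1/2},d^{-1/2}]^d$, and set

$$
F(x,y,z)=-y,\qquad G(x,y,z)=\tfrac12\big(y-\langle z,x\rangle\big)^2.
$$

Then $\hat y_Z(x)=\langle\bar z,x\rangle\in[-1,1]$ and $\widehat\Phi_Z(x)=-\langle\bar z,x\rangle$, where $\bar z$ is the mean record. On $\mathcal X\times[-1,1]$, all the problem parameters are absolute constants.

For $z$ in the cube, let $\nu_z$ be the output law given the oracle $x\mapsto-\langle z,x\rangle$. Suppose that $z$ and $z'$ differ in one coordinate, by at most $2\tau\sqrt d$. Both oracles are then $\tau$-oracles for the data set consisting of $n$ copies of $(z+z')/2$. So $\nu_z$ and $\nu_{z'}$ are $(\varepsilon,\delta)$-close.

Let $m=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ and $\alpha=\min\{1,md\tau\}$. For $\sigma\in\{\pm1\}^d$, put $z^\sigma=\alpha\sigma/\sqrt d$. Flipping one sign of $\sigma$ takes at most $m$ steps of the kind above. Since $m\,e^{m\varepsilon}\delta\le e/6<\frac12$, the two resulting laws are $(1,\frac12)$-close.

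Fix $j$ and all signs other than $\sigma_j$. Let $\pi^{\mathrm{err}}_\pm$ be the probability that $\sigma_j\hat x_j\le0$ when $\sigma_j=\pm1$. Closeness, applied to the event $\{\hat x_j>0\}$, gives $1-\pi^{\mathrm{err}}_+\le e\,\pi^{\mathrm{err}}_-+\frac12$. Hence $\pi^{\mathrm{err}}_++\pi^{\mathrm{err}}_-\ge1/(2e)$.

On the data set consisting of $n$ copies of $z^\sigma$, with the exact oracle, the excess risk is

$$
\frac\alpha d\sum_j\big(1-\sqrt d\,\sigma_j\hat x_j\big)\ge\frac\alpha d\,\big|\{j:\sigma_j\hat x_j\le0\}\big|.
$$

Averaged over uniform $\sigma$, its expectation is at least $\alpha/(4e)\ge\frac1{22}\min\{1,d\tau/\varepsilon\}$. Some $\sigma$ attains at least this average. ∎
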